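\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\Pk}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\stmt}[2]{\langle #1;\ #2\rangle}
\newcommand{\Skip}{\mathit{skip}}
\newcommand{\err}{\mathit{err}}

\begin{document}

\title{Exponential Lower Bounds for Learning\\ Rely-Guarantee Contracts as Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Horn-ICE learner of D'Souza et al.\ verifies a concurrent program by learning an Owicki-Gries or a Rely-Guarantee proof in the form of decision trees. Without auxiliary variables the two rules prove the same programs. We show that the second can be exponentially harder to learn, for every teacher and every tree-building heuristic. We construct two-thread programs with Owicki-Gries proofs of size $n$, written with inequalities in one, two or three variables. Every Rely-Guarantee proof of them without auxiliary variables needs a tree of size $2^{\Omega(\sqrt n)}$, $2^{\Omega((n/\log n)^{3/5})}$ or $2^{\Omega(n)}$, respectively, even over arbitrary predicates of a fixed arity. For programs whose atomic steps are guarded assignments $x:=c$ and $x:=x+c$, the first and third bounds are optimal up to the constant in the exponent. Optimality of the first rests on a separation theorem: two disjoint unions of axis-parallel decision trees of total size $n$ are separated by one tree of size $2^{O(\sqrt n)}$.
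\end{abstract}

\section{Introduction}

Automatic verification of a concurrent program requires annotations that are preserved both by the thread they belong to and by the other threads. Which annotations must be found depends on the proof rule. An Owicki-Gries proof~\cite{OG} has an assertion at each program location. A Rely-Guarantee proof~\cite{Jones,XRH} also has a \emph{guarantee} for each thread, a relation between states that summarizes the steps of that thread.

The Horn-ICE framework of D'Souza, Ezudheen, Garg, Madhusudan and Neider~\cite{HornICE} handles both rules. A learner conjectures annotations, and a teacher answers with violated instances of the verification conditions. Their learner builds a decision tree consistent with these counterexamples in polynomial time, and it can be made to converge whenever a proof is expressible in its predicates. Their implementation uses the octagonal predicates $x\pm y\le c$.

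In their experiments, Rely-Guarantee proofs cost more to learn. On one benchmark, the change of rule takes the tool from 51 rounds to 123, and from 6 seconds to 39. They attribute this to the additional two-state annotations. One might hope to close the gap with a better splitting heuristic, a more helpful teacher, or more predicates. We show that in the worst case the gap is exponential and survives these changes. Unless we say otherwise, proofs use no auxiliary variables.

Our contributions are as follows.
\begin{enumerate}
\item We construct programs with conjunctive Owicki-Gries proofs of size $n$ whose guarantees need exponentially large trees, over any predicates of a fixed arity (Theorem~\ref{thm:lower}). The exponent depends on the predicates used by the program and its Owicki-Gries proof:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Predicates & Lower bound & Upper bound\\ \hline
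$\pm x\le c$ \rule{0pt}{2.8ex} & $2^{\Omega(\sqrt n)}$ & $2^{O(\sqrt n)}$\\
$\pm x\pm y\le c$ & $2^{\Omega((n/\log n)^{3/5})}$ & $2^{O(n)}$\\
$\pm x\pm y\pm z\le c$ & $2^{\Omega(n)}$ & $2^{O(n)}$\\ \hline
\end{tabular}
\end{center}
Another octagonal family needs size $2^{\Omega(\sqrt n)}$ even if the tree may test linear inequalities in any number of variables.
\item We prove the upper bounds in the table, for programs whose steps are guarded assignments $x:=c$ and $x:=x+c$ (Theorem~\ref{thm:upper}). The bound $2^{O(n)}$ is immediate. The bound $2^{O(\sqrt n)}$, in which the guarantee is an octagonal tree, comes from a separation theorem for decision trees (Theorem~\ref{thm:sep}). We do not determine the exponent in the middle row.
\item We deduce that the learner of~\cite{HornICE} needs exponentially many counterexamples to find a Rely-Guarantee proof of our programs, while Houdini~\cite{Houdini} finds an Owicki-Gries proof in polynomially many rounds (Theorem~\ref{thm:learn}). We also show that $\Theta(\log n)$ bits of auxiliary state are necessary and sufficient for guarantees of polynomial size.
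\end{enumerate}

Section~\ref{sec:overview} explains the obstacle on an example. Section~\ref{sec:defs} gives the definitions and states the size bounds. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:learn} draws the consequences for learning.

\subsection*{Related Work}

ICE learning and its decision-tree learner are due to Garg et al.~\cite{ICE,ICEDT}. Grebenshchikov et al.~\cite{GLPR} express both concurrent proof rules as Horn clauses. The closest lower bounds are those of Feldman, Immerman, Sagiv and Shoham~\cite{FISS}, who show that black-box invariant inference can require exponentially many queries. Their bounds come from the learner's lack of information about the program. Ours compare two proof rules on the same program, and hold even if the learner knows that program. The translation between the two rules is folklore and has polynomial cost for formulas. We know of no earlier bounds on its cost for decision trees.

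Ehrenfeucht and Haussler~\cite{EH} showed that a Boolean function has a decision tree of quasi-polynomial size if both it and its complement have small DNFs. Jukna et al.~\cite{JRSW} showed that polynomial size does not suffice. Our problem differs in that the two DNFs are disjoint but need not cover the space, so neither need contain a short term. Like~\cite{EH} and the algorithm of Fredman and Khachiyan~\cite{FK}, our upper bound branches on a test that eliminates many terms. The new ingredient is a potential that follows pieces of terms at all lengths simultaneously.

Our lower bounds use the Prover-Delayer argument of Pudl\'ak and Impagliazzo~\cite{PI}. The first instance is the familiar system of rows and columns of a grid. The third hides a sum in an expander, in the manner of Urquhart's formulas~\cite{Urq}. The bound for linear tests uses the rectangle method of Gr\"oger and Tur\'an~\cite{GT}.

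\section{Overview}\label{sec:overview}

Consider an $m\times m$ matrix $x$ of votes, which no thread modifies. Thread $T_1$ may write to a variable $y$ if some row is entirely positive. Thread $T_2$ may write to $y$ if some column has no positive entry, and it then expects to read back what it wrote. Figure~\ref{fig:grid} shows the program.

\begin{figure}[h]
\centering
\begin{tabular}{l@{\qquad}|@{\qquad}l}
$T_1$ & $T_2$\\ \hline
choose a row $\alpha$ & choose a column $\beta$\\
await $x_{\alpha1}>0\wedge\dots\wedge x_{\alpha m}>0$ then $y:=1$ &
await $x_{1\beta}\le0\wedge\dots\wedge x_{m\beta}\le0$ then $y:=0$\\
 & assert $y\le0$
\end{tabular}
\caption{A quorum protocol. Each choice is a separate branch of the control flow.}\label{fig:grid}
\end{figure}

The program is correct because every row meets every column. An Owicki-Gries proof says just this. After its write, branch $\beta$ of $T_2$ asserts that column $\beta$ has no positive entry and that $y\le0$. This contradicts the guard of each write of $T_1$. The program and the proof have size $O(m^2)$.

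A Rely-Guarantee proof must describe all writes of $T_1$ by one relation $G_1$. This relation has to permit the change of $y$ from $0$ to $1$ when some row is positive. It has to forbid the change when some column has no positive entry. On other matrices it is unconstrained. A decision tree with this behavior must rule out all rows or all columns before it answers. An adversary can keep a submatrix undecided while giving up only a constant number of rows and columns at each branching, so the tree has $2^{\Omega(m)}$ leaves.

In general, the Owicki-Gries rule checks steps against assertions one pair at a time, while a guarantee has to separate the union of the steps from the union of the ways to break an assertion. Richer predicates make this separation harder. With two variables per inequality, we can index the guards by \emph{pairs} of rows and columns. With three, we can hide the reason for disjointness from all local tests.

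\section{Decision Trees as Guarantees}\label{sec:defs}

\subsubsection*{Predicates and Trees}
Variables range over the integers, and a \emph{state} assigns a value to each. A predicate is \emph{$r$-ary} if it depends on at most $r$ variables. The template $\Pk_k$ consists of the predicates $\pm x_1\pm\dots\pm x_j\le c$ with $1\le j\le k$ and $c\in\mathbb Z$. It is closed under negation. A decision tree has predicates at its internal nodes and truth values at its leaves. Its \emph{size} is its number of leaves. A conjunction of $j$ predicates is a tree of size $j+1$. By stacking, any Boolean function of several trees is a tree whose size is at most the product of their sizes. A tree for a relation between states has both the current variables $x$ and the next variables $x'$ at its disposal.

\subsubsection*{Programs and Proofs}
A program consists of threads over shared variables. A thread is a finite graph of locations, with one initial location and possibly some error locations. Each edge carries an atomic statement $\stmt gu$, which is enabled when the guard $g$ holds and applies the update $u$. Updates have the form $\Skip$, $x:=c$ or $x:=x+c$. Execution may start in any state.

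Let $I_\ell$ be an assertion for each location $\ell$, and $G_\tau$ a relation for each thread $\tau$. In the following conditions, $\stmt gu$ labels an edge of $\tau$ from $\ell$ to $\ell'$, and $\lambda$ is a location of another thread.
\begin{center}
\begin{tabular}{l@{\qquad}l}
Adequacy & initial locations have assertion \emph{true}, error locations \emph{false}\\
Inductiveness & $I_\ell(s)\wedge g(s)\rightarrow I_{\ell'}(u(s))$\\
Non-interference & $I_\ell(s)\wedge g(s)\wedge I_\lambda(s)\rightarrow I_\lambda(u(s))$\\
Guarantee & $I_\ell(s)\wedge g(s)\rightarrow G_\tau(s,u(s))$\\
Stability & $I_\lambda(s)\wedge G_\tau(s,s')\rightarrow I_\lambda(s')$
\end{tabular}
\end{center}
An \emph{Owicki-Gries proof} satisfies the first three conditions. A \emph{Rely-Guarantee proof} satisfies the first two and the last two. These are the conditions of~\cite{HornICE}, with error locations in place of a postcondition.

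An \emph{annotated program over $\Pk_k$} is a program with an Owicki-Gries proof, where all guards and assertions are trees over $\Pk_k$. Its \emph{size} is the number of variables and edges plus the total size of these trees. It is \emph{conjunctive} if all these trees are conjunctions.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$, and let $e_1(n)=\sqrt n$, $e_2(n)=(n/\log n)^{3/5}$ and $e_3(n)=n$. For $k\in\{1,2,3\}$ and all large $n$ there is a conjunctive annotated program over $\Pk_k$, with two threads and size at most $n$, with the following property. In every Rely-Guarantee proof of the program, whatever its assertions, every tree for $G_1$ over $r$-ary predicates has size $2^{\Omega(e_k(n))}$. The implied constant depends on $r$.

There is also such a program over $\Pk_2$ for which every tree for $G_1$ over arbitrary linear inequalities has size $2^{\Omega(\sqrt n)}$.
\end{theorem}

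\begin{theorem}\label{thm:upper}
Every annotated program over $\Pk_k$ of size $n$ has a Rely-Guarantee proof with the same assertions, in which each guarantee is a tree over $\Pk_k$ of size at most $4^n$. If $k=1$, each guarantee can instead be a tree over $\Pk_2$ of size $2^{O(\sqrt n)}$.
\end{theorem}

\section{Lower Bounds on Guarantees}\label{sec:lower}

To prove Theorem~\ref{thm:lower}, we first reduce it to a problem about conjunctions. An \emph{instance} consists of conjunctions $\Pi$, $A_1,A_2,\dots$ and $B_1,B_2,\dots$ over variables $x$, such that every $\Pi\wedge A_i\wedge B_j$ is unsatisfiable. A state is \emph{positive} if it satisfies some $\Pi\wedge A_i$, and \emph{negative} if it satisfies some $B_j$. A \emph{separator} is true on all positive states and false on all negative ones. If $\Pi$ is not specified, it is \emph{true}.

The program of an instance has one more variable $y$, and the following edges for all $i$ and $j$:
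\[
T_1:\ p_0\xrightarrow{\stmt\Pi\Skip}p_1\xrightarrow{\stmt{A_i}{y:=1}}p_2,
\qquad
T_2:\ q_0\xrightarrow{\stmt{B_j}{y:=0}}q_j\xrightarrow{\stmt{y>0}\Skip}\err .
\]

\begin{proposition}\label{prop:reduce}
This program has a conjunctive annotation of size linear in the total length of the instance. In every Rely-Guarantee proof of it, $x\mapsto G_1((x,0),(x,1))$ is a separator.
\end{proposition}

\begin{proof}
Take $I_{p_1}=\Pi$, $I_{q_j}=B_j\wedge y\le0$ for $j\ge1$, $I_\err=\mathit{false}$, and \emph{true} elsewhere. Adequacy and Inductiveness are clear. Only $y$ is ever written, so the only possible interference is that of $y:=1$ with $I_{q_j}$. Its premise contains $\Pi\wedge A_i\wedge B_j$ and is unsatisfiable.

Now take any Rely-Guarantee proof. If $x$ is positive, then $(x,0)$ satisfies $I_{p_1}$ and some $A_i$, so Guarantee gives $G_1((x,0),(x,1))$. If $x$ satisfies $B_j$, then $(x,0)$ satisfies $I_{q_j}$. The state $(x,1)$ does not, because $I_\err$ is false. Stability therefore excludes $G_1((x,0),(x,1))$. \qed
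\end{proof}

The substitution $x'=x$, $y=0$, $y'=1$ keeps predicates $r$-ary or linear. So it suffices to bound the size of separators. A \emph{strategy of length $d$} is a sequence $\cF_0,\dots,\cF_d$ of families of sets of states, with $\cF_0$ nonempty, such that for all $i<d$ and $X\in\cF_i$:
\begin{itemize}
\item[(S1)] $X$ contains a positive state and a negative state;
\item[(S2)] for every $s\in X$ and every set of at most $r$ variables, there is $X'\in\cF_{i+1}$ with $X'\subseteq X$ whose states all agree with $s$ on these variables.
\end{itemize}

\begin{proposition}\label{prop:game}
If there is a strategy of length $d$, every separating tree over $r$-ary predicates has size at least $2^d$.
\end{proposition}

\begin{proof}
Walk down from the root, keeping a set $X\in\cF_i$ all of whose states reach the current node. Initially $i=0$. While $i<d$, the node is not a leaf, by (S1). If its predicate is constant on $X$, follow that outcome. Otherwise move to the child with the smaller subtree. Some $s\in X$ goes there, and (S2) gives a set in $\cF_{i+1}$ all of whose states go there. The number of leaves below the current node is thus at least halved $d$ times. \qed
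\end{proof}

\subsubsection*{One Variable per Inequality}

\begin{proposition}\label{prop:one}
There is an instance over $\Pk_1$ of length $O(m^2)$ with a strategy of length $\lfloor m/r\rfloor$.
\end{proposition}

\begin{proof}
For an $m\times m$ matrix $x$, let $A_\alpha=\bigwedge_\beta x_{\alpha\beta}>0$ and $B_\beta=\bigwedge_\alpha x_{\alpha\beta}\le0$. A set in $\cF_i$ is given by sets $R$ of rows and $C$ of columns, each of size at least $m-ri$. The cells of $R\times C$ are unconstrained. The other cells in rows of $R$ are $1$, the other cells in columns of $C$ are $0$, and the remaining cells have arbitrary fixed values.

Filling $R\times C$ with ones or with zeros gives (S1). For (S2), remove from $R$ and $C$ the rows and columns of the given cells that lie in $R\times C$. Where a removed row meets a removed column, copy the value from $s$. Fix the other cells that leave $R\times C$ to $1$ or $0$ as required. \qed
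\end{proof}

\subsubsection*{Two Variables per Inequality}

\begin{proposition}\label{prop:two}
For all large $t$ there is an instance over $\Pk_2$ of length $O(t^5\log t)$ with a strategy of length $\Omega(t^3/r)$.
\end{proposition}

\begin{proof}
Let $t\ge r$, $m=t^2$ and $q=\lfloor t^3/16\rfloor$. The variables again form an $m\times m$ matrix. For a set $E$ of pairs from $\{1,\dots,m\}$, to be chosen below, the instance consists of
\[
A_{\{\alpha,\alpha'\}}=\bigwedge_\beta x_{\alpha\beta}+x_{\alpha'\beta}>0,
\qquad
B_{\{\beta,\beta'\}}=\bigwedge_\alpha x_{\alpha\beta}+x_{\alpha\beta'}\le0,
\]
for $\{\alpha,\alpha'\},\{\beta,\beta'\}\in E$. These two conjunctions contradict each other on the sum of the four cells in $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$.

\emph{Choice of $E$.} Call a set $S$ of cells \emph{thin} if it has at most $2t$ cells in each row and column. A row or column is \emph{heavy} if it has at least $t$ cells of $S$, and \emph{light} otherwise. A pair of rows is \emph{free} if both are light and no column has cells of $S$ in both. Free pairs of columns are defined symmetrically.

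Let $S$ be thin with $|S|\le q$. At most $(q/t)m=qt$ pairs contain a heavy row, and at most $qt$ pairs have cells of $S$ in a common column. Since $2qt\le m^2/8\le\frac12\binom m2$, at least half of all pairs of rows are free. There are at most $(m^2+1)^q$ sets $S$. By a union bound, some choice $E$ of $\lceil q\log_2(m^2+1)\rceil+1$ random pairs contains a free pair of rows for every such $S$. By transposition it also contains a free pair of columns. The instance has length $O(m|E|)=O(t^5\log t)$.

\emph{The strategy.} Let $d=\lfloor q/r\rfloor$. A set in $\cF_i$ consists of all extensions of a partial assignment with the following properties, for some thin $S$ with $|S|\le ri$:
\begin{itemize}
\item[(a)] the assigned cells are those of $S$ and those in heavy rows or columns;
\item[(b)] whenever both cells of a free pair of rows in some column are assigned, their sum is positive;
\item[(c)] whenever both cells of a free pair of columns in some row are assigned, their sum is at most $0$.
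\end{itemize}
The empty assignment qualifies for $i=0$. If $e\in E$ is a free pair of rows, then by (b) a large value in all unassigned cells satisfies $A_e$. Similarly, a very negative value satisfies some $B_e$. This gives (S1).

For (S2), copy from $s$ the values of the given cells that are unassigned, and add these cells to $S$. They lie in light rows and columns, and $t+r\le2t$, so the new set $S'$ is thin. Let $H$ exceed all absolute values assigned so far. Assign $H$ to the unassigned cells of the newly heavy columns, and then $-H$ to the unassigned cells of the newly heavy rows. Now (a) holds.

To check (b), take a pair of rows that is free for $S'$, and hence for $S$, and a column in which both of its cells are assigned. One of the two cells is outside $S'$ and its row is light, so the column is heavy. If the column was heavy before, (b) is inherited. Otherwise that cell has just received $H$, and the other has value $H$ or absolute value below $H$. Their sum is positive. The check of (c) is symmetric, since cells in light columns do not receive $H$. \qed
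\end{proof}

\subsubsection*{Three Variables per Inequality}
In the next instance, $\Pi$ says that exactly one of $N$ blocks of variables is zero, and a separator must tell in which half that block lies. We use the following fact~\cite{Bol}. There is $\gamma>0$ such that for all large even $N$, some $3$-regular graph on $N$ vertices has at least $\gamma|U|$ edges leaving each vertex set $U$ with $|U|\le N/2$.

\begin{proposition}\label{prop:three}
For fixed $r$ and all large odd $M$, there is an instance over $\Pk_3$ of length $O(M)$ with a strategy of length $\Omega(M)$.
\end{proposition}

\begin{proof}
Let $K=2^{r+1}-1$ and $N=KM+1$. Take a graph as above, orient its edges, and fix a vertex $v_0$. Call the $K$ nonzero vectors $c\in\mathbb F_2^{r+1}$ \emph{coordinates}. Each $h\in\mathbb F_2^{r+1}$ defines the Hadamard \emph{word} $(\langle h,c\rangle)_c\in\{0,1\}^K$. Every nonzero word has $2^r$ ones, and every coordinate is $1$ in $2^r$ words.

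\emph{The instance.} For each coordinate $c$ there are variables $x_{v,c}$ and $z_{v,c}$ for each vertex $v$, and $f_{e,c}$ for each edge $e$. The conjunction $\Pi$ has two parts.
\begin{enumerate}
\item Each \emph{block} $x_v=(x_{v,c})_c$ is a word. This is expressed by $0\le x_{v,c}\le1$ and, whenever $c+c'+c''=0$, by $x_{v,c}\le x_{v,c'}+x_{v,c''}$ and $x_{v,c}+x_{v,c'}+x_{v,c''}\le2$.
\item The net outflow of $f_{\cdot,c}$ at $v$ equals $x_{v,c}$ if $v\ne v_0$, and $x_{v,c}-2^rM$ if $v=v_0$. We write this as two equations in three variables each, where $z_{v,c}$ holds the outflow along two of the three edges.
\end{enumerate}
Summing the second part over all $v$ and $c$ shows that the blocks contain $2^rMK$ ones in total. Hence exactly $KM=N-1$ blocks are nonzero. Split the vertices into two halves. Let $A_v$ for $v$ in the first half, and $B_v$ for $v$ in the second, be $\bigwedge_c x_{v,c}\le0$. This is an instance of length $O(M)$.

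\emph{Exchanges.} Call a state \emph{balanced} if it satisfies $\Pi$ and each nonzero word occurs in exactly $M$ blocks. Balanced states exist: for any such placement of words the prescribed outflows sum to zero in each coordinate, and can be routed along a spanning tree. A variable is \emph{inside} a vertex set $W$ if its vertex, or both ends of its edge, lie in $W$.

Suppose that $W$ is connected and that a balanced state has its zero block at $v\in W$. For any other $v'\in W$ we can \emph{exchange} the two blocks. We swap $x_v$ and $x_{v'}$. In each coordinate where they differ, we send one more unit of flow from $v$ to $v'$ along a path in $W$ and update the variables $z$. The result is balanced. Every variable that changes is inside $W$ and belongs to a coordinate in which the old word at $v'$ is $1$.

\emph{The large component.} Define $\delta$ by $(1+3/\gamma)\delta=1/(4K)$, and delete a set $Z$ of at most $\delta N$ vertices. Any union $U$ of the remaining components with $|U|\le N/2$ has $\gamma|U|\le3|Z|$. Hence $|U|+|Z|\le N/(4K)$, which is less than $M$ and at most $N/12$. If no component had more than $N/2$ vertices, adding components one at a time would give a union of size in $(N/12,N/6]$, a contradiction. So there is a component $W(Z)$ with more than $N/2$ vertices, and fewer than $M$ vertices lie outside it. If $Z\subseteq Z'$, then $W(Z')\subseteq W(Z)$.

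\emph{The strategy.} Let $d=\lfloor\delta N/r\rfloor$. A set $X\in\cF_i$ is given by $Z$ with $|Z|\le ri$ and by a balanced state whose zero block is in $W(Z)$. It consists of the balanced states that agree with this state on all variables not inside $W(Z)$. All of them have their zero block in $W(Z)$. As $W(Z)$ meets both halves, exchanges give (S1).

For (S2), let $s\in X$ and at most $r$ variables be given. For each variable add its vertex, or an end of its edge, to $Z$. This gives $Z'$, and none of the variables is inside $W(Z')$. They belong to at most $r$ coordinates, so some nonzero word vanishes on all these coordinates. That word occurs $M$ times in $s$, hence at some $v'\in W(Z')$. Exchange the zero block of $s$ with the block at $v'$, within $W(Z)$. The new state lies in $X$, agrees with $s$ on the given variables, and has its zero block in $W(Z')$. Together with $Z'$ it defines the required $X'\subseteq X$. \qed
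\end{proof}

\subsubsection*{Linear Tests of Unbounded Arity}

\begin{proposition}\label{prop:linear}
There is an instance over $\Pk_2$ of length $O(m^2)$ for which every separating tree over linear inequalities has size at least $2^m$.
\end{proposition}

\begin{proof}
For $m\times m$ matrices $u$ and $v$, let $A_\alpha=\bigwedge_\beta u_{\alpha\beta}+v_{\alpha\beta}=1$ and $B_\beta=\bigwedge_\alpha u_{\alpha\beta}=v_{\alpha\beta}$. These are contradictory over the integers.

We claim that for a tree of size $L$ and nonempty finite sets $U,V$ of matrices, some leaf receives a product $U'\times V'\subseteq U\times V$ with $|U'|\ge|U|/L$ and $|V'|\ge|V|/L$. Write the test at the root as $f(u)+g(v)\le c$, and let its true subtree have $pL$ leaves. Choose $a$ such that $f\le a$ on at least a fraction $p$ of $U$, and $f\ge a$ on at least a fraction $1-p$. Choose $b$ likewise for $g$ and $V$. If $a+b\le c$, the test is true on $\{f\le a\}\times\{g\le b\}$. Otherwise it is false on $\{f\ge a\}\times\{g\ge b\}$. The claim follows by induction.

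Apply it to a separating tree with $U=V=\{0,1\}^{m\times m}$. Suppose the leaf is false. Then for each $\alpha$, no $\alpha$-th row of a matrix in $U'$ is the complement of the $\alpha$-th row of a matrix in $V'$. The numbers of distinct $\alpha$-th rows in $U'$ and in $V'$ thus have sum at most $2^m$ and product at most $4^{m-1}$. Hence $4^{m^2}/L^2\le|U'||V'|\le4^{m(m-1)}$, and $L\ge2^m$. If the leaf is true, use equality of columns in the same way. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
In each of Propositions~\ref{prop:one} to~\ref{prop:linear}, take the largest parameter for which the annotated program of Proposition~\ref{prop:reduce} has size at most $n$. Then $m=\Omega(\sqrt n)$, $t=\Omega((n/\log n)^{1/5})$ and $M=\Omega(n)$. Propositions~\ref{prop:reduce} and~\ref{prop:game} give the bounds. \qed
\end{proof}

\section{Algorithm for Separating Unions of Decision Trees}\label{sec:upper}

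We now show that, over $\Pk_1$, the example of Section~\ref{sec:overview} is the worst one. Call the predicates of $\Pk_1$ \emph{bounds}. Fix a rooted forest whose edges are labeled with bounds. A \emph{term} is a satisfiable conjunction of the labels on two paths that start at roots. Either path may be empty.

\begin{theorem}\label{thm:sep}
Let the forest have $n$ edges. Let $\cA$ and $\cB$ be sets of terms such that $a\wedge b$ is unsatisfiable for all $a\in\cA$ and $b\in\cB$. Then some tree over $\Pk_1$ of size $2^{O(\sqrt n)}$ is true on $\bigvee\cA$ and false on $\bigvee\cB$.
\end{theorem}

The tree is built from the top down. If $\cA$ or $\cB$ is empty, a leaf suffices. Otherwise we test a bound $p$. On the true branch we discard the terms of $\cB$ that imply $\neg p$, and on the false branch the terms of $\cA$ that imply $p$. The result is correct for any choice of tests that terminates. To choose them well, we cut terms into pieces and define a potential.

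\subsubsection*{Pieces}
Let $w=2^\kappa$ be the least power of two with $w^2\ge n$. For each power of two $\Lambda\le w^2$, group the non-root nodes by depth modulo $\Lambda$, and let $C_\Lambda$ be a smallest of the $\Lambda$ groups. Then $|C_\Lambda|\le w^2/\Lambda$.

Consider a path from a root to a node $v_1$. For $\Lambda<w^2$, let $v_{2\Lambda}$ be the first node on the way from $v_\Lambda$ to the root, including $v_\Lambda$, that is in $C_{2\Lambda}$ or is the root. Let $v_{2w^2}$ be the root. For $\Lambda=2^hw$ with $-\kappa\le h\le\kappa$, the \emph{piece of level $h$} is the set of labels between $v_{2\Lambda}$ and $v_\Lambda$. It has at most $2\Lambda$ elements. It is either empty or determined by $v_\Lambda\in C_\Lambda$.

A term $a$ therefore has two \emph{slots} of each level, one for each path. We write $a_i$ for its piece in slot $i$, and $h_i$ for the level of that slot. A piece in slot $i$ has at most $L_i$ bounds, and at most $M_i$ different pieces occur in that slot, where
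\[
L_i=2^{1+h_i}w,\qquad M_i=2^{1-h_i}w .
\]
We write $\sigma\Rightarrow p$ if some bound in the piece $\sigma$ implies $p$.

\subsubsection*{The Potential}
Let $\eta_i=2^{-|h_i|/8}$ and $c_i=2^{-|h_i|/2}w$. Summing geometric series gives $\sum_i\eta_i<50$. For a probability distribution $\mu$ on $\cA$, let $\mu_i$ be the distribution of the piece in slot $i$. Define
\[
F(\mu)=\sum_i\sum_\sigma\bigl(c_i\,\mu_i(\sigma)\bigr)^{3/4},
\qquad \Phi(\cA)=\max_\mu F(\mu),\qquad \Phi(\emptyset)=0 .
\]
By H\"older's inequality,
\begin{equation}\label{eq:budget}
\Phi(\cA)\le\sum_i c_i^{3/4}M_i^{1/4}\le2^{1/4}w\sum_i\eta_i<60w .
\end{equation}

\begin{proposition}\label{prop:drop}
Let $\mu$ attain $\Phi(\cA)$, and let $\cA'$ consist of the terms of $\cA$ that do not imply the bound $p$. If $\Pr_{a\sim\mu}[a_i\Rightarrow p]\ge\theta\ge0$, then $\Phi(\cA')\le\Phi(\cA)-\frac14(c_i\theta)^{3/4}$.
\end{proposition}

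\begin{proof}
Let $\varphi(y)=y^{3/4}$ and $D=\sum_{\sigma\Rightarrow p}\varphi(c_i\mu_i(\sigma))$. Subadditivity gives $D\ge(c_i\theta)^{3/4}$. Since $\Phi(\cA)\ge D$, we may assume that $\cA'$ is nonempty. Let $\nu$ attain $\Phi(\cA')$.

Every piece that occurs in a slot $j$ of a term of $\cA$ has positive probability under $\mu_j$. Otherwise, moving mass $\epsilon$ to that term would give a value of at least $(1-\epsilon)^{3/4}F(\mu)+(c_j\epsilon)^{3/4}$, which exceeds $F(\mu)$ for small $\epsilon$. So $F$ has a derivative at $\mu$ in the direction $\nu-\mu$, and by optimality it is at most $0$.

By concavity, $\varphi(y')\le\varphi(y)+\varphi'(y)(y'-y)$ for $y>0$. When $y'=0$, the two sides differ by $\varphi(y)/4$. Sum this over all slots $j$ and all pieces $\sigma$ occurring in them, with $y=c_j\mu_j(\sigma)$ and $y'=c_j\nu_j(\sigma)$. Since $\nu_i(\sigma)=0$ whenever $\sigma\Rightarrow p$, we get $F(\nu)\le F(\mu)-D/4$. \qed
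\end{proof}

The next proposition finds a test that makes progress on both branches. Put
\[
\theta_{ij}=\frac{\eta_i\eta_j}{5000\,\min(M_i,L_j)}=\frac{\eta_i\eta_j}{10^4\,w}\,\max(2^{h_i},2^{-h_j}).
\]

\begin{proposition}\label{prop:split}
Let $a\in\cA$ and $b\in\cB$ be drawn independently from any two distributions. There are slots $i,j$ and a bound $p$ with $\Pr[a_i\Rightarrow p]\ge\theta_{ij}$ and $\Pr[b_j\Rightarrow\neg p]\ge\theta_{ji}$.
\end{proposition}

\begin{proof}
Suppose not, and fix $i$ and $j$. Call a bound $p$ \emph{$\cA$-rare} if $\Pr[a_i\Rightarrow p]<\theta_{ij}$, and \emph{$\cB$-rare} if $\Pr[b_j\Rightarrow p]<\theta_{ji}$. If $p$ and $p'$ are contradictory, then $p'$ implies $\neg p$. So by our assumption, $p$ is $\cA$-rare or $p'$ is $\cB$-rare.

Consider the event that $a_i$ contains an $\cA$-rare bound that contradicts a bound of $b_j$. We estimate its probability in two ways. First, a piece containing an $\cA$-rare bound has probability below $\theta_{ij}$, so the event has probability at most $M_i\theta_{ij}$. Second, fix $b$ and $p'\in b_j$. The bounds that contradict $p'$ are linearly ordered by implication. Among those that are $\cA$-rare and occur in the forest, if any, let $p$ be the weakest. If $a_i$ contains one of them, then $a_i\Rightarrow p$, which has probability below $\theta_{ij}$. Summing over $p'$ gives the estimate $L_j\theta_{ij}$.

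The event thus has probability at most $\eta_i\eta_j/5000$, and so does the symmetric event for $\cB$-rare bounds. Summing over $i$ and $j$, the probability that a bound of $a$ contradicts a bound of $b$ is at most $2(\sum_i\eta_i)^2/5000<1$. But $a$ and $b$ define disjoint nonempty boxes. Their intervals in some variable are disjoint, so such a pair of bounds always exists. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sep}]
We show by induction on $|\cA|+|\cB|$ that size
\[
S(\cA,\cB)=\exp\bigl(32000\,(\Phi(\cA)+\Phi(\cB))\bigr)
\]
suffices. By \eqref{eq:budget} this is $2^{O(\sqrt n)}$. We have not optimized the constant.

If either set is empty, one leaf suffices. Otherwise apply Proposition~\ref{prop:split} to distributions that attain $\Phi(\cA)$ and $\Phi(\cB)$, and test the resulting bound $p$. Each branch discards at least one term.

Let $h=\max(|h_i|,|h_j|)$. Then $c_i,c_j\ge2^{-h/2}w$ and $\eta_i\eta_j\ge2^{-h/4}$. The four numbers $\pm h_i,\pm h_j$ are at least $-h$, and one of them equals $h$. So $c_i\theta_{ij}$ and $c_j\theta_{ji}$ are both at least $10^{-4}2^{-7h/4}$, and one of them is at least $10^{-4}2^{h/4}$.

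Put $z=2^{3h/16}\ge1$. By Proposition~\ref{prop:drop}, $\ln S$ decreases by at least $8z$ on one branch and by at least $8z^{-7}$ on the other. Now $e^{-8z}=e^{-z}(e^{-z})^7\le z^{-7}/2$, and $e^{-8z^{-7}}\le e^{-z^{-7}}\le1-z^{-7}/2$. The sizes of the two subtrees therefore add up to at most $S(\cA,\cB)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix a thread $\tau$, and let $\lambda$ range over the locations of the other threads. The relation
\begin{equation}\label{eq:weakest}
G_\tau(s,s')=\bigwedge_\lambda\bigl(I_\lambda(s)\rightarrow I_\lambda(s')\bigr)
\end{equation}
satisfies Stability by definition, and Guarantee by Non-interference. If $I_\lambda$ has size $n_\lambda$, stacking gives a tree of size at most $\prod_\lambda n_\lambda^2\le4^n$.

Now let $k=1$. For an update $u$, let $A_u$ be the union of $I_\ell\wedge g$ over the edges of $\tau$ that carry a statement $\stmt gu$, where $\ell$ is the source of the edge. Let $B_u$ be the union over $\lambda$ of $I_\lambda\wedge\neg(I_\lambda\circ u)$. Non-interference says that $A_u$ and $B_u$ are disjoint. Each $I_\lambda\circ u$ is a tree over $\Pk_1$ no larger than $I_\lambda$. These trees, the assertions and the guards form a forest with at most $4n$ edges, in which $A_u$ and $B_u$ are unions of terms. Theorem~\ref{thm:sep} gives a tree $D_u$ of size $2^{O(\sqrt n)}$ that is true on $A_u$ and false on $B_u$.

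Let $G_\tau(s,s')$ hold if $s'=s$, or if $s'=u(s)$ and $D_u(s)$ for some update $u$ of $\tau$. Guarantee holds because $D_u$ is true on $A_u$. Stability holds because $D_u$ is false on $B_u$.

A tree for $G_\tau$ first compares each variable with its next value. It accepts if none differs and rejects at the second difference. If only $x$ differs, it locates $x'$ and $x'-x$ among the constants of the updates. All this takes polynomially many leaves over $\Pk_2$, and determines which updates map $s$ to $s'$. There are at most two, one of each form. The tree ends by evaluating $D_u$ for these. \qed
\end{proof}

\section{Consequences for Horn-ICE Learning}\label{sec:learn}

A \emph{teacher} answers an incorrect conjecture with one or more violated ground instances of the verification conditions. Each is a Horn constraint on at most three \emph{data points}, where a data point names an annotation and gives its arguments.

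\begin{theorem}\label{thm:learn}
Fix $r$ and $k\in\{1,2,3\}$. For the programs in the first part of Theorem~\ref{thm:lower}, the following hold with every teacher.
\begin{enumerate}
\item Houdini finds an Owicki-Gries proof in $n^{O(1)}$ rounds, conjecturing trees over $\Pk_k$ of size $n^{O(1)}$.
\item Every learner that outputs trees over $r$-ary predicates needs time $2^{\Omega(e_k(n))}$ to find a Rely-Guarantee proof. With such predicates, Algorithm~1 of~\cite{HornICE} needs $2^{\Omega(e_k(n))}$ counterexamples, however it selects nodes and attributes.
\end{enumerate}
\end{theorem}

\begin{proof}
Start Houdini, at each location, with the conjunction of all predicates of $\Pk_k$ whose constant has absolute value at most $n$. These include all conjuncts of the proof in Proposition~\ref{prop:reduce}, where we read \emph{false} as the full conjunction. While this remains so, the premises of any counterexample hold in that proof, and hence so does its conclusion. The conclusion is therefore a data point. Houdini deletes the conjuncts that fail at it. This removes at least one conjunct and none belonging to the proof, so there are polynomially many rounds.

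The time bound in the second claim follows from Theorem~\ref{thm:lower}. The tree built by Algorithm~1 has at most one leaf per data point~\cite[proof of Theorem~1]{HornICE}, and fixing the name of the annotation turns it into a tree for $G_1$. Each counterexample contributes at most three data points. \qed
\end{proof}

\subsubsection*{Auxiliary Variables}
Suppose that a proof may add $b$ Boolean auxiliary variables. They start at $0$, no guard reads them, and each statement may update them by an arbitrary function of the state. With $\lceil\log_2n\rceil$ bits, each statement can record the index of its edge. A guarantee can read this index from the next state, and then check the source assertion, guard and update of that edge. This is a tree of polynomial size over $\Pk_k\cup\Pk_2$, and Stability follows from Non-interference. By the next proposition, $\Omega(\log n)$ bits are necessary for polynomial size.

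\begin{proposition}
Suppose that every separating tree for an instance, over $r$-ary predicates, has size at least $S$. In every Rely-Guarantee proof of its program with $b$ auxiliary bits, one of $G_1,G_2$ needs a tree of size at least $S^{1/(8\cdot4^b)}$ over such predicates.
\end{proposition}

\begin{proof}
For fixed $x$, view $G_1$ and $G_2$ as graphs on the $2^{b+1}$ valuations of $y\in\{0,1\}$ and the auxiliary bits. Let $f(x)$ say that from every valuation reachable from the zero valuation in $G_2$, some valuation with $y=1$ is reachable in $G_1$.

If $x$ is positive, all valuations reachable from zero in $G_2$ satisfy $I_{p_0}$, by Stability. From each of them $T_1$ can take two steps, ending with $y=1$, and both steps are edges of $G_1$. So $f(x)$ holds. If $x$ satisfies $B_j$, one step of $T_2$ leads from zero, along an edge of $G_2$, into $I_{q_j}$. This assertion is closed under $G_1$ and excludes $y=1$, so $f(x)$ fails. Thus $f$ is a separator. It is a Boolean function of $2\cdot4^{b+1}$ restrictions of the trees for $G_1$ and $G_2$, and stacking them gives the bound. \qed
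\end{proof}

\subsubsection*{Conjunctions of Trees}
The gap also disappears if a guarantee may be a conjunction of trees. Run any learner for Owicki-Gries proofs, and complete each conjecture by \eqref{eq:weakest}. Stability never fails. If Guarantee fails on a step from $s$ to $s'$ at location $\ell$, then some $I_\lambda$ holds at $s$ and not at $s'$. So $I_\ell(s)\wedge I_\lambda(s)\rightarrow I_\lambda(s')$ is a violated instance of Non-interference, which we pass to the learner. Counterexamples to the other conditions are passed on unchanged. This finds a Rely-Guarantee proof within the worst-case number of rounds of the original learner.

\end{document}
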